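# A SHORT CONVERGENCE PROOF, WITH A STEP SIZE CORRECTION, FOR AN INERTIAL METHOD FOR SPLIT GENERALIZED MIXED EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the inertial method of Harbau and Ugwunnadi converges strongly to the minimum norm common solution of a split generalized mixed equilibrium problem and a demimetric fixed point problem in real Hilbert spaces. We keep their assumptions on the data and weaken those on the control sequences. The proof covers their algorithm whenever its iteration operator is quasi-nonexpansive, a property that their argument takes for granted. If the adaptive step is computed at each point where it is applied, no such condition is needed. An example in the plane shows that, with neither proviso, the published statement is false.

*2020 Mathematics Subject Classification.* 47H09, 47J25.

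*Key words and phrases.* Split equilibrium problem, demimetric mapping, minimum norm, inertial algorithm, penalty function.

## 1. Introduction

Throughout, $K$ denotes a nonempty closed convex subset of a real Hilbert space $H$, and $F(S)$ is the fixed point set of a mapping $S:K\to H$. For $\tau<1$, the mapping $S$ is *$\tau$-demimetric* if $F(S)\ne\emptyset$ and

$$\langle x-p,x-Sx\rangle\ge\frac{1-\tau}{2}\|x-Sx\|^2\qquad(x\in K,\ p\in F(S)).\tag{1.1}$$

One says that $I-S$ is *demiclosed at $0$* if $t_k\rightharpoonup q$ and $t_k-St_k\to0$ together imply $q\in F(S)$.

Given $f,g:K\times K\to\mathbb R$, $B:K\to H$ and $\psi:K\to\mathbb R$, put

$$\Phi(x,y)=f(x,y)+g(x,y)-g(x,x)+\langle Bx,y-x\rangle+\psi(y)-\psi(x).\tag{1.2}$$

The *generalized mixed equilibrium problem* asks for a point of

$$EP(\Phi)=\{x\in K:\Phi(x,y)\ge0\text{ for all }y\in K\}.$$

It is thus the problem of Blum and Oettli [2] for the bifunction $\Phi$. The *split* problem involves two such bifunctions $\Phi_1,\Phi_2$, in spaces $H_1,H_2$, and a bounded linear operator $A:H_1\to H_2$. Its solution set is

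$$\Gamma=\{x\in EP(\Phi_1):Ax\in EP(\Phi_2)\}.$$

Harbau and Ugwunnadi [5, Theorem 3.11] state that a three-stage inertial method converges strongly to the element of least norm in $F(S)\cap\Gamma$. The method is anchored at the origin in the manner of Halpern [4], and its adaptive step is of the type used by López et al. [7]. Their proof establishes boundedness, derives two separate recursive estimates, and follows a long chain of residuals along the subsequences prescribed by a lemma of Saejung and Yotkaew [9]. That lemma plays the role of Maingé's two-case argument [8].

The closest general results known to us are the Halpern theorems for strongly quasi-nonexpansive sequences of Aoyama, Kimura and Kohsaka [1] and of Khatibzadeh and Mohebbi [6, Theorem 2.3]. The short proof in [6] also requires boundedness, convexity of the solution set and the lemma of [9]. To apply it here, one would still have to verify its hypotheses for the three-stage operator and account for the inertial term.

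**Remark 1.1.** The statement in [5] needs a correction. One step size, computed at a point $z_n$, is applied there at three points $w_n,y_n,z_n$. Remark 3.7(2) of [5] asserts that the resulting operator is quasi-nonexpansive. This can fail, and the iterates can then diverge (Example 3.8). We prove the theorem in two forms:

- for the printed algorithm, whenever that assertion holds, in particular when the cap $\eta$ on the step satisfies $\eta\|A\|^2\le2$;
- for every $\eta>0$, when the step formula is evaluated separately at each of the three points. This version is explicit and needs no knowledge of $\|A\|$.

Our proof has the following features.

1. It rests on one recursive estimate, in which the penalized norm $\|x_{n+1}\|^2+(\text{residual})/\delta_n$ appears. Here $\delta_n$ is the weight of the anchor.
2. An upper bound on this quantity gives weak compactness and vanishing residuals at once. No preliminary proof of boundedness is needed, and neither is a lemma of the type in [8, 9].
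3. It uses neither convexity of the solution set nor the variational inequality for projections.
4. No residual of the first two stages is estimated, so their weights may be arbitrary numbers in $[0,1]$.

The individual devices are known. Comparing squared distances to the anchor by weak lower semicontinuity is customary in Hadamard spaces, as in [6]. Dividing the residual by the weight of the anchor is a device we recall from work on split problems, notably Wang and Xu [11]. The last lines of the proof are the usual argument for Xu's recursion lemma [12]. The simplification comes from combining the first two devices through identity (2.2) below.

## 2. Preliminaries

We use two elementary facts, both obtained by expanding squares. First, if $s\ge0$ and $\langle u-p,d\rangle\ge m$, then

$$\|u-sd-p\|^2\le\|u-p\|^2-s\,(2m-s\|d\|^2).\tag{2.1}$$

Second, if $x=\sum_i c_iu_i$ is a finite convex combination, then

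$$\|x-p\|^2=\sum_i c_i\big(\|u_i-p\|^2-\|u_i-x\|^2\big).\tag{2.2}$$

The conditions on the data in (1.2) are those of [5]. For all $x,y,z\in K$:

- (C1) $f(x,x)=0$;
- (C2) $f(x,y)+f(y,x)\le0$;
- (C3) $\limsup_{s\downarrow0}f(sz+(1-s)x,y)\le f(x,y)$;
- (C4) $f(x,\cdot)$ is convex and lower semicontinuous;
- (C5)–(C7) $g(x,y)+g(y,x)\le g(x,x)+g(y,y)$, $g(x,\cdot)$ is convex, and $g$ is continuous;
- (C8)–(C9) $B$ is monotone and continuous, and $\psi$ is convex and lower semicontinuous.

Under these conditions, **$\Phi$ itself satisfies (C1)–(C4)**. Indeed, these four properties are preserved by sums, and each of $g(x,y)-g(x,x)$, $\langle Bx,y-x\rangle$ and $\psi(y)-\psi(x)$ has them. This standard observation is the only use we make of (C5)–(C9).

For a bifunction $\Phi$ satisfying (C1)–(C4), and for $r>0$ and $v\in H$, there is exactly one $t\in K$ such that

$$\Phi(t,y)+\frac1r\langle y-t,t-v\rangle\ge0\qquad(y\in K);\tag{2.3}$$

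see [2] and [3, Lemma 2.12]. We write $t=T_r^\Phi v$. This classical fact serves only to define the algorithm. The next lemma is also standard (part (ii) is Minty's argument, compare [10]), and we prove it directly from (2.3).

**Lemma 2.1.** *Let $\Phi$ satisfy (C1)–(C4).*

(i) *If $p\in EP(\Phi)$, then $\langle v-p,v-T_r^\Phi v\rangle\ge\|v-T_r^\Phi v\|^2$ for all $v\in H$ and $r>0$.*

(ii) *Let $t_k\rightharpoonup q$. Suppose that all $t_k$ lie in $EP(\Phi)$, or that $t_k=T_{r_k}^\Phi v_k$ with $\inf_k r_k>0$ and $v_k-t_k\to0$. Then $q\in EP(\Phi)$.*

*Proof.* (i) For $t=T_r^\Phi v$, (2.3) and (C2) give
$$\langle t-p,v-t\rangle\ge-r\Phi(t,p)\ge r\Phi(p,t)\ge0.$$
Add $\|v-t\|^2$ to both ends.

(ii) We have $q\in K$. In both cases $\liminf_k\Phi(t_k,y)\ge0$ for every $y\in K$, in the second case by (2.3). Since $\Phi(y,\cdot)$ is weakly lower semicontinuous, (C2) yields $\Phi(y,q)\le0$ for every $y\in K$. Hence, for $y_s=sy+(1-s)q$ with $0<s<1$,
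$$0=\Phi(y_s,y_s)\le s\Phi(y_s,y)+(1-s)\Phi(y_s,q)\le s\Phi(y_s,y).$$
Divide by $s$ and use (C3) to obtain $\Phi(q,y)\ge0$. $\square$

## 3. Main results

**Assumption 3.1.**

- (D1) For $i=1,2$, the set $K_i$ is nonempty, closed and convex in a real Hilbert space $H_i$, and $\Phi_i$ is given on $K_i\times K_i$ by (1.2), with data satisfying (C1)–(C9). The operator $A:H_1\to H_2$ is bounded and linear.
- (D2) The mapping $S:K_1\to H_1$ is $\tau$-demimetric, $I-S$ is demiclosed at $0$, and $\Omega=F(S)\cap\Gamma\neq\emptyset$.
- (D3) We have $\alpha_n,\beta_n\in[0,1]$, $\gamma_n\ge a>0$, $\delta_n,\mu_n>0$ and $\gamma_n+\delta_n\le1$. Moreover, $\delta_n\to0$, $\sum_n\delta_n=\infty$ and $\mu_n/\delta_n\to0$.
- (D4) We have $\eta>0$, $\inf_nr_n>0$, and $\lambda_n\in(0,1)$ with $0<b\le\lambda_n\le c<1-\tau$.

All of these follow from the hypotheses of [5], which also keep $\alpha_n,\beta_n$ away from $0$ and $1$, and $1-\gamma_n-\delta_n$ away from $0$.

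For $s\geq 0$, write
$$D_n=(I-T_{r_n}^{\Phi_2})A,\qquad S_{\lambda_n}=(1-\lambda_n)I+\lambda_nS,\qquad \mathcal J_n^s=S_{\lambda_n}T_{r_n}^{\Phi_1}(I-sA^*D_n).$$
The adaptive step at $u\in H_1$ is

$$s_n(u)=\begin{cases}\min\left\{\dfrac{\|D_nu\|^2}{\|A^*D_nu\|^2},\ \eta\right\},&D_nu\ne0,\\[2mm] \eta,&D_nu=0.\end{cases}\tag{3.1}$$

**Algorithm 3.2.** Start from $x_0,x_1\in H_1$. For $n\ge1$, take $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\mu_n$, and set

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)w_n+\alpha_n\mathcal J_n^{\sigma_n}w_n,\\ z_n=(1-\beta_n)w_n+\beta_n\mathcal J_n^{\rho_n}y_n,\\ x_{n+1}=(1-\gamma_n-\delta_n)w_n+\gamma_n\mathcal J_n^{\eta_n}z_n,\qquad \eta_n=s_n(z_n).\end{cases}\tag{3.2}$$

The inner steps $\sigma_n,\rho_n$ follow one of two rules:

- the *pointwise rule*, $\sigma_n=s_n(w_n)$ and $\rho_n=s_n(y_n)$;
- the *common rule*, $\sigma_n=\rho_n=\eta_n$.

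The common rule is the one printed in [5]. It is implicit, since $z_n$ and $\eta_n$ then depend on each other. Our statements about it apply to any sequences that satisfy these relations.

**Remark 3.3.** For $p\in\Omega$, Lemma 2.1(i) gives

$$\langle u-p,A^*D_nu\rangle=\langle Au-Ap,D_nu\rangle\ge\|D_nu\|^2.\tag{3.3}$$

So the denominator in (3.1) is nonzero when $D_nu\ne0$. With $\xi=\eta/(1+\eta\|A\|^2)>0$, the definition (3.1) yields

$$\xi\le s_n(u)\le\eta,\qquad s_n(u)\|A^*D_nu\|^2\le\|D_nu\|^2.\tag{3.4}$$

**Lemma 3.4.** *Under Assumption 3.1, let $p\in\Omega$, $u\in H_1$ and $s\ge0$. Put $v=u-sA^*D_nu$, $t=T_{r_n}^{\Phi_1}v$ and $\kappa=b(1-\tau-c)>0$. Then*

$$\begin{aligned}\|\mathcal J_n^su-p\|^2\le\|u-p\|^2&-s\big(2\|D_nu\|^2-s\|A^*D_nu\|^2\big)\\&-\|v-t\|^2-\kappa\|t-St\|^2.\end{aligned}\tag{3.5}$$

*In particular, $\|\mathcal J_n^su-p\|\le\|u-p\|$ if $s=s_n(u)$ or if $s\|A\|^2\le2$.*

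*Proof.* Apply (2.1) three times, using (3.3), Lemma 2.1(i) and (1.1) in turn:

$$\begin{aligned}\|v-p\|^2&\le\|u-p\|^2-s\big(2\|D_nu\|^2-s\|A^*D_nu\|^2\big),\\ \|t-p\|^2&\le\|v-p\|^2-\|v-t\|^2,\\ \|S_{\lambda_n}t-p\|^2&\le\|t-p\|^2-\lambda_n(1-\tau-\lambda_n)\|t-St\|^2.\end{aligned}$$

Adding these gives (3.5). In both special cases, the bracket in (3.5) is nonnegative. $\square$

**Theorem 3.5.** *Let Assumption 3.1 hold, and let $\{x_n\}$ be generated by Algorithm 3.2. Suppose that either*

(a) *the pointwise rule is used, or*

(b) *the common rule is used and $\|\mathcal J_n^{\eta_n}u-p\|\le\|u-p\|$ for all $n$, all $p\in\Omega$ and $u\in\{w_n,y_n\}$.*

*Then $\{x_n\}$ converges strongly to the unique element of least norm in $\Omega$.*

The inequality in (b) is the property asserted in [5, Remark 3.7(2)]. By Lemma 3.4, it holds automatically when $\eta\|A\|^2\le2$.

*Proof.* By Lemma 2.1(ii) and demiclosedness, $\Omega$ is weakly sequentially closed. A weak cluster point of a norm-minimizing sequence is therefore an element of least norm in $\Omega$. Let $p$ be any such element. We prove that $x_n\to p$, which also shows that $p$ is unique.

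*Step 1: the estimate.* By Lemma 3.4 in case (a), and by hypothesis in case (b), the two inner evaluations in (3.2) do not increase the distance to $p$. Convexity of the norm gives $\|y_n-p\|\le\|w_n-p\|$, and then $\|z_n-p\|\le\|w_n-p\|$. Put

$$v_n=z_n-\eta_nA^*D_nz_n,\qquad t_n=T_{r_n}^{\Phi_1}v_n,\qquad u_n=S_{\lambda_n}t_n=\mathcal J_n^{\eta_n}z_n,$$

$$R_n=\xi\|D_nz_n\|^2+\|v_n-t_n\|^2+\kappa\|t_n-St_n\|^2+\|u_n-x_{n+1}\|^2.$$

By (3.4) and (3.5),
$$\|u_n-p\|^2-\|u_n-x_{n+1}\|^2\le\|w_n-p\|^2-R_n.$$
The point $x_{n+1}$ is the convex combination of $w_n$, $u_n$ and $0$ with weights $1-\gamma_n-\delta_n$, $\gamma_n$ and $\delta_n$. Apply (2.2) and discard the nonpositive term containing $\|w_n-x_{n+1}\|^2$. This gives

$$\|x_{n+1}-p\|^2\le(1-\delta_n)\|w_n-p\|^2+\delta_n\big(\|p\|^2-E_n\big),\qquad E_n:=\|x_{n+1}\|^2+\frac{\gamma_n}{\delta_n}R_n.\tag{3.6}$$

*Step 2: $\liminf_nE_n\ge\|p\|^2$.* Otherwise $E_n\le\ell<\|p\|^2$ along a subsequence. Along it, $\|x_{n+1}\|^2\le\ell$ and $R_n\le\ell\delta_n/a\to0$. Passing to a further subsequence, we have $x_{n+1}\rightharpoonup q$ with $\|q\|^2\le\ell$.

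Since $R_n\to0$, $\eta_n\le\eta$ and $\lambda_n<1$, the differences between consecutive members of the list $z_n,v_n,t_n,u_n,x_{n+1}$ tend to $0$. So all five converge weakly to $q$. Demiclosedness gives $q\in F(S)$. Lemma 2.1(ii), applied to
$$T_{r_n}^{\Phi_1}v_n=t_n\rightharpoonup q\qquad\text{and}\qquad T_{r_n}^{\Phi_2}Az_n=Az_n-D_nz_n\rightharpoonup Aq,$$
gives $q\in\Gamma$. Thus $q\in\Omega$ and $\|q\|<\|p\|$, a contradiction.

*Step 3: conclusion.* Let $d_n=\|x_n-p\|$. We have $\|w_n-p\|\le d_n+\mu_n$ and $2d_n\mu_n\le\delta_nd_n^2/2+2\mu_n^2/\delta_n$. Hence (3.6) yields

$$d_{n+1}^2\le\Big(1-\frac{\delta_n}{2}\Big)d_n^2+\delta_n\Big[\frac{3\mu_n^2}{\delta_n^2}+\|p\|^2-E_n\Big].$$

Fix $\varepsilon>0$. By Step 2 and (D3), the square bracket is at most $\varepsilon/2$ for all $n$ from some index $N$ on. For these $n$,
$$d_{n+1}^2-\varepsilon\le\Big(1-\frac{\delta_n}{2}\Big)(d_n^2-\varepsilon)\le\dots\le(d_N^2-\varepsilon)\prod_{k=N}^n\Big(1-\frac{\delta_k}{2}\Big).$$
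The product tends to $0$ because $\sum_k\delta_k=\infty$. Therefore $\limsup_n d_n^2\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. $\square$

The two corollaries of [5] follow under the same alternatives for the step sizes.

**Corollary 3.6.** *Theorem 3.5 remains true if "$\tau$-demimetric" in (D2) is replaced by "$\tau$-demicontractive", that is, by*
$$\|Sx-p\|^2\le\|x-p\|^2+\tau\|x-Sx\|^2\qquad(x\in K_1,\ p\in F(S)),$$
*where $\tau\in(0,1)$.*

*Proof.* Expanding $\|(x-p)-(x-Sx)\|^2$ turns this inequality into (1.1). $\square$

**Corollary 3.7.** *Let $S=I$, $B_1=B_2=0$ and $\psi_1=\psi_2=0$. Under Assumption 3.1 and either (a) or (b), the sequence $\{x_n\}$ converges strongly to the element of least norm in $\Gamma$.*

*Proof.* In this case $\Omega=\Gamma$. $\square$

Finally, we show that the inequality in (b) cannot simply be omitted.

**Example 3.8.** Let $H_1=K_1=\mathbb R^2$, $H_2=\mathbb R$, $K_2=\{0\}$ and $A(h_1,h_2)=h_2$, and let all $f_i,g_i,B_i,\psi_i$ vanish. Then $T_r^{\Phi_1}=I$ and $D_n=A$. Put

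$$M=\frac16\begin{pmatrix}-3&3\\3&1\end{pmatrix},\qquad S=\frac{20M-I}{19},\qquad\lambda_n=\frac{19}{20}.$$

Since $\|M\|\le\sqrt{28}/6<9/10$, we have $\|S\|<1$. So $S$ is $0$-demimetric, $I-S$ is demiclosed at $0$, and $\Omega=\{0\}$. Also $S_{\lambda_n}=M$, whence $\mathcal J_n^s=M\operatorname{diag}(1,1-s)$. Choose

$$\alpha_n=\gamma_n=\tfrac12,\quad\beta_n=\tfrac89,\quad\delta_n=\tfrac1{n+2},\quad\mu_n=\delta_n^2,\quad\theta_n=0,\quad r_n=1,\quad\eta=13.$$

All hypotheses of [5, Theorem 3.11] hold. By (3.1), $\eta_n=1$ if $Az_n\ne0$, and $\eta_n=13$ if $Az_n=0$.

Use the common rule, and suppose that $x_n=e:=(-1,1)$. We test the two possible steps.

- If $\eta_n=1$, then $\mathcal J_n^1e=-e/2$, $y_n=e/4$ and $z_n=0$. This forces $\eta_n=13$, a contradiction.
- If $\eta_n=13$, then
$$\mathcal J_n^{13}=\begin{pmatrix}-1/2&-6\\1/2&-2\end{pmatrix},\quad y_n=\Big(-\frac{13}4,-\frac34\Big),\quad z_n=\Big(\frac{16}3,0\Big),\quad\mathcal J_n^{13}z_n=\frac83e.$$
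Here $Az_n=0$, as required.

The implicit relations thus have exactly one solution, and it gives $x_{n+1}=(11/6-\delta_n)x_n$. By homogeneity, the same holds whenever $x_n$ is a positive multiple of $e$. Starting from $x_0=x_1=e$, we obtain $\|x_n\|\ge(3/2)^{n-1}\sqrt2\to\infty$. With the pointwise rule, the same data give $x_n\to0$ by Theorem 3.5.
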